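# Optimal timing of economic dispatch and frequency regulation under small demand fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power systems redispatch all slow generators at the same instants and leave the time in between to fast regulation resources. We study the problem in which the operator also chooses when each slow unit moves, provided that moves of the same unit are at least a dispatch interval apart. We consider a DC network with quadratic dispatch costs and no lead time, near a nondegenerate operating point at which the cost of regulation has a kink. For mean-reverting diffusion demand of small amplitude $\varepsilon$, the best schedule with a common clock has an excess cost of order $\varepsilon$, even with perfect foresight. With $m$ identical units per node, the optimal excess cost is instead of order $\varepsilon^{4/3}+\varepsilon/\sqrt m$ if units move in steps, and $\varepsilon^{8/7}+\varepsilon/\sqrt m$ if they ramp linearly. When $m$ grows fast enough, we identify the exact leading constant. It comes from a decomposition in which the slow timescale sells mileage to the fast timescale. The constant has a closed form for stepping units on an uncongested network.

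## I. Introduction

A system operator must follow a rapidly fluctuating demand with generators that can mostly be instructed only every few minutes. The established solution has two layers.

*Economic dispatch* gives every slow generator a new instruction at the start of each interval, typically of five minutes. All generators share one clock.

*Frequency regulation* uses a small set of fast generators to absorb the imbalance that builds up before the next dispatch.

Cai, Mallada and Wierman [1] asked whether these layers together solve the operator's overall problem. They modeled a slow generator as one whose output is constant during an interval, and proved that the layers lose nothing if dispatch costs are offset by suitable expected price differences. Their overall problem, however, already contains the common clock. A unit that must wait five minutes between moves need not move at the same time as other units. Whether the architecture is optimal for generators of this speed is therefore a further question.

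### A. Contributions of this paper

We answer this question for small demand fluctuations. Our setting has quadratic dispatch costs, $m$ identical slow units per node, and instructions that take effect without delay. The main results assume a nondegenerate operating point at which regulation is scarce, meaning that its cost has a kink.

First, we determine the order of the optimal excess cost over all timing rules, including adaptive ones (Theorem 1). For diffusion demand of amplitude $\varepsilon$, the best common-clock schedule loses order $\varepsilon$, whatever price offset or forecast it uses. Free timing gives order $\varepsilon^{4/3}+\varepsilon/\sqrt m$, with no unit waiting less than an interval between moves. The common clock is thus suboptimal by a factor that is unbounded as $\varepsilon\to0$ and $m\to\infty$. The theorem also covers linear ramps, smoother responses, and demand of other roughness.

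Second, for diffusion demand and sufficiently large fleets, we find the exact leading constant and schedules that approach it (Theorem 2). The timing constraints reduce to a quadratic cost on each node's *mileage*, the rate at which its output or ramp rate is changed. This gives a new decomposition across timescales, coordinated by one mileage price per marginal node.

The closest quantitative result is due to Zhang, Rajagopal and Tse [2]. In a two-stage model with at most one congested line, they show that the cost of uncertainty is linear in the forecast error. Our results show that, without a lead time, the coefficient of the linear term can be driven to zero. Goel, Chen and Wierman [3] study online control across timescales, again with a common slow clock.

Staggering itself is an old idea. It appears in multiplexed predictive control [4], which also suggests choosing the next input online, in asynchronous settlement periods [5], and in models of price setting [6]. Minimum dwell times are known to limit the ramp rate of a population of loads [7]. Reductions of tracking problems to Brownian control are developed in [8], where the cost of moving is given rather than derived. We are not aware of earlier work that determines the optimal cost of dispatch over all timing rules.

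## II. System Model

We use a continuous-time version of the model in [1], on a connected network with node set $N$.

### A. Stochastic demand

The vector of nodal demands at time $t\ge0$ is $\bar d+\varepsilon Z_t$. Here $Z$ is a continuous mean-zero process adapted to the operator's information. Further conditions are given in Section II-D.

### B. Generation

Node $n$ has a regulation generator, which can change its output at any time within a compact interval. Its cost $c^p_n$ is convex and twice continuously differentiable.

The node also has a dispatch fleet with a compact capacity interval and a quadratic cost $c^b_n$, where $(c_n^b)''=1/\gamma_n>0$. The fleet consists of $m$ identical units. A unit at level $q$ in the capacity interval produces $q/m$ at cost $c^b_n(q)/m$.

Fix an interval length $K>0$ and an integer $k\ge0$. Unit $i$ has level $q_n^*+x_{n,i}(t)$, where $q^*$ is the nominal dispatch defined below. A trajectory $x$ is *admissible* if it respects the capacity limits and

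$$x(t)=\sum_j J_j\frac{(t-t_j)_+^k}{k!},\qquad t_1\ge0,\quad t_{j+1}-t_j\ge K. \tag{1}$$

Here $(t)_+^0$ is the indicator of $t\ge0$. We call $(t_j,J_j)$ a *move*. For $k=0$ a unit holds each output for at least $K$, as in [1]. For $k=1$ its output is continuous and it holds each ramp rate for at least $K$.

The *mileage* $V_T(x)$ is the total variation of $x^{(k)}$ up to time $T$. For (1) it equals $\sum_{t_j\le T}|J_j|$. We write $X_n=\frac1m\sum_i x_{n,i}$ for the fleet's deviation from $q_n^*$.

### C. Network constraints

Let $z\in\mathbb R^N$ be dispatch minus demand. The cost of regulation is

$$G(z)=\min_{r,u}\Big\{\sum_n c_n^p(r_n)+\Lambda\|u\|_1:\ \mathbf 1^\top(z+r+u)=0,\ \ -\mathbf f\le \mathbf H(z+r+u)\le\mathbf f\Big\}.$$

Here $r$ ranges over the regulation capacities, $\mathbf H$ is the shift-factor matrix, and $\mathbf f$ contains the line limits. This is the frequency regulation problem of [1], with emergency actions $u$ allowed at a penalty $\Lambda>0$. The function $G$ is finite, convex and Lipschitz.

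### D. System operator's objective

Let $q^*$ minimize $\sum_n c_n^b(q_n)+G(q-\bar d)$ within the capacity limits, and put $z^*=q^*-\bar d$. The set of regulation price vectors is $\Pi=-\partial G(z^*)$. By optimality, there is $\boldsymbol\pi\in\Pi$ such that each $q^*_n$ maximizes $\pi_nq-c_n^b(q)$. Let $M$ be the set of *marginal* nodes, those at which $q_n^*$ is interior. Define the nonnegative excess costs

$$D_n(x)=c_n^b(q_n^*+x)-c_n^b(q_n^*)-\pi_nx,\qquad \hat G(z)=G(z^*+z)-G(z^*)+\boldsymbol\pi^\top z .$$

Write $\langle y\rangle=\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^Ty_t\,dt$. A *schedule* gives every unit a random admissible trajectory. Since $\mathbb EZ_t=0$, its long-run cost exceeds the nominal cost by the *loss*

$$L=\Big\langle \frac1m\sum_{n,i}D_n(x_{n,i})+\hat G(X-\varepsilon Z)\Big\rangle. \tag{2}$$

**Definition 1.** A schedule is *causal* if every $x_{n,i}^{(k)}$ is adapted, and *synchronous* if all moves occur at multiples of $K$. We write $L^*(\varepsilon,m)$ for the infimum of $L$ over causal schedules, and $L^{\rm sync}(\varepsilon,m)$ for the infimum over causal synchronous schedules.

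For $k=0$, the synchronous problem is the problem SYSTEM of [1], posed in continuous time and repeated every interval.

We use two assumptions on the operating point.

- **(A1) Scarce regulation.** The set $\Pi$ has more than one point.
- **(A2) Nondegeneracy.** The vector $\boldsymbol\pi$ lies in the relative interior of $\Pi$, and $(c^b_n)'(q_n^*)\ne\pi_n$ for $n\notin M$. Points of $\Pi$ that agree on $M$ are equal.

A typical example is an uncongested network in which dispatch sets the price, cheaper regulation runs at its maximum, and dearer regulation runs at its minimum. Congested networks are also allowed.

Let $P$ be the orthogonal projection onto the span of $\Pi-\boldsymbol\pi$, and let

$$g(z)=\max_{\boldsymbol\pi'\in\Pi}(\boldsymbol\pi-\boldsymbol\pi')^\top z$$

be the first-order part of $\hat G$. Write $\nabla_wy(t)=y(t)-y(t-w)$. Demand will satisfy one of the following conditions.

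- **(D1) Roughness $h\in(0,1)$.** For every $p<\infty$, $\|Z_t\|_{L^p}\le C_p$ and $\|Z_t-Z_s\|_{L^p}\le C_p|t-s|^h$. For some $c>0$, $\mathbb E|P\nabla_w^{k+1}Z_t|\ge cw^h$ for all small $w$ and all $t\ge(k+1)w$.
- **(D2) Diffusion.** $Z_t=Z_0+\int_0^ta_s\,ds+W_t$, where $W$ is a Brownian motion with covariance $\Sigma$ and $P\Sigma\ne0$. All moments of $Z_t$ and of the adapted drift $a_t$ are bounded in $t$. The operator's information is generated by $W$ and an independent uniform random variable known at time zero.

Condition (D2) includes mean-reverting Ornstein–Uhlenbeck demand. It implies (D1) with $h=1/2$, because the drift contributes only $O(w)$ to a difference of step $w$.

## III. Architectural Decomposition

Our first result compares the common clock with the best possible timing. The notation $\asymp$ means equality up to positive factors that do not depend on $\varepsilon$ or $m$.

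**Theorem 1 (Cost of the common clock).** *Assume (A1), (A2) and (D1). For all $m\ge1$ and all sufficiently small $\varepsilon$,*

$$L^{\rm sync}(\varepsilon,m)\asymp\varepsilon,\qquad L^*(\varepsilon,m)\asymp\varepsilon^{\frac{2k+2}{2k+2-h}}+\frac{\varepsilon}{m^{h}}.$$

*Both lower bounds also hold for schedules that know all future demand. The upper bounds are attained by causal schedules whose move times are fixed in advance.*

All proofs are in the Appendix. The exponent reflects a simple balance. Following demand at time resolution $\theta$ leaves an imbalance of order $\varepsilon\theta^h$, which is charged linearly because of the kink. It also requires mileage of order $\varepsilon\theta^{h-k-1}$ per unit time. Staggered units supply this mileage by deviating from $q^*$, which is charged only quadratically.

To obtain the exact constant we need the exact cost of mileage. Define

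$$\beta_k=\sum_{j\in\mathbb Z}\frac1{((2j+1)\pi)^{2k+2}},\qquad \Phi(v)=\beta_kK^{2k+2}\sum_{n\in M}\frac{v_n^2}{2\gamma_n}.$$

In particular, $\beta_0=1/4$ and $\beta_1=1/48$.

Regard $\mathbb R^M$ as a subspace of $\mathbb R^N$. Let $\mathcal U_S$ be the set of $\mathbb R^M$-valued processes

$$U(t)=\int_{[0,t]}\frac{(t-u)^k}{k!}\,dU^{(k)}(u)$$

that vanish outside $[0,S)$, where $U^{(k)}$ is adapted, right-continuous and of finite expected variation. Put

$$v_n(U)=\frac1S\,\mathbb EV_S(U_n),\qquad \ell(U)=\frac1S\,\mathbb E\int_0^Sg(U(t)-W_t)\,dt,$$

$$\kappa(S)=\inf_{U\in\mathcal U_S}\big[\ell(U)+\Phi(v(U))\big],\qquad\kappa=\liminf_{S\to\infty}\kappa(S). \tag{3}$$

Problem (3) is a convex control problem with no individual units and no timing constraints. The fast timescale enters through $\ell$ and the slow timescale through $\Phi$. They share only the vector $v$.

**Theorem 2 (Decomposition).** *Assume (A1), (A2) and (D2). Let*

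$$\theta=\varepsilon^{2/(4k+3)},\qquad b=\varepsilon^{(4k+4)/(4k+3)}.$$

*Then $0<\kappa<\infty$, and the following hold as $\varepsilon\to0$.*

*(a) $L^*(\varepsilon,m)\ge(\kappa-o(1))\,b$, uniformly in $m$.*

*(b) If $m\theta\to\infty$, then $L^*(\varepsilon,m)=(\kappa+o(1))\,b$.*

The condition on $m$ is close to necessary. By Theorem 1, $L^*/b\to\infty$ if $m\theta\to0$.

The kink is what changes the exponent. When regulation is smooth but inelastic, staggering still gives a large factor.

**Proposition 1 (Smooth regulation).** *In place of (A1) and (A2), suppose that $M\neq\emptyset$ and that $\hat G(z)=(\mathbf 1^\top z)^2/(2\rho)$ near zero, with $0<\rho\le1$. Assume (D1) with $P$ the projection onto $\mathbf 1$. Then, for $\varepsilon$ small enough given $\rho$ and $m$,*

$$L^{\rm sync}\asymp\frac{\varepsilon^2}\rho,\qquad L^*\asymp\frac{\varepsilon^2}{\rho}\big(\rho^{h/(k+1)}+m^{-2h}\big).$$

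*For fixed dispatch data, $q^*$ and $Z$, the implied constants do not depend on $\rho$.*

## IV. Frequency Regulation by Staggered Dispatch

This section describes the schedules behind Theorem 2 and solves (3) in a special case.

### A. Unit trajectories

Let $\mathcal E$ be the Euler spline of degree $k$. It is defined by $\mathcal E(t+1)=-\mathcal E(t)$ and $\mathcal E^{(k)}=(-1)^j/2$ on $[j,j+1)$. It is a square wave for $k=0$ and a triangular wave for $k=1$. By Parseval's identity its mean square is $\beta_k$. Lemma 2 below shows that, in the long run, no admissible trajectory supplies mileage more cheaply than a multiple of $\mathcal E(t/K)$.

Most units in our schedules follow such waves most of the time, in pairs of opposite sign that cancel. Each pair has a short window in which it is due to move, and the windows of different pairs cover the time axis. When a correction is needed, one member of a pair moves before the other. Unused moves are made together at the end of the window. The fleet thus regulates through the *timing* of moves whose sizes were fixed beforehand. A small part of the fleet follows the slower component of demand.

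### B. Uncongested networks

Suppose that $\Pi=\{p\mathbf 1:\underline p\le p\le\bar p\}$ and $\boldsymbol\pi=p^*\mathbf 1$. Then $g$ is a function of the total imbalance $y=\mathbf 1^\top z$, namely $g(y)=(p^*-\underline p)y^++(\bar p-p^*)y^-$. Put

$$\vartheta=\frac{(p^*-\underline p)(\bar p-p^*)}{2(\bar p-\underline p)},\qquad \sigma^2=\mathbf 1^\top\Sigma\mathbf 1,\qquad\Gamma=\sum_{n\in M}\gamma_n,\qquad w=\Big(\frac{K^2\sigma^4}{4\Gamma\vartheta}\Big)^{1/3}.$$

**Proposition 2 (Optimality of a deadband).** *In this case, under the assumptions of Theorem 2 and with $k=0$,*

$$\kappa=\frac32\vartheta w=\frac32\Big(\frac{\vartheta^2K^2\sigma^4}{4\Gamma}\Big)^{1/3}.$$

*As $S\to\infty$, this value is approached by reflecting $\mathbf 1^\top(U-W)$ at the ends of the interval $\{y:g(y)\le2\vartheta w\}$, which has width $w$. Node $n\in M$ supplies the share $\gamma_n/\Gamma$ of each correction.*

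Reflection is the classical solution of one-dimensional singular control problems [9], [10]. Theorem 2 is what makes it the relevant solution for units with timing constraints.

## V. Market Mechanism for Economic Dispatch

This section shows that prices coordinate the two parts of (3). Suppose that a price-taking unit at $n\in M$ is paid $\pi_n$ per unit of energy and $\sqrt b\,\delta_n$ per unit of mileage, where $\delta_n\ge0$. Fix $S$. Let $\mathcal A_S$ be the closure of the set of pairs $(v,\ell)$ with $v\ge v(U)$ and $\ell\ge\ell(U)$ for some $U\in\mathcal U_S$. The two sub-problems are

$$ED(\delta):\ \min_{v\ge0}\ \Phi(v)-\delta^\top v,\qquad\qquad FR(\delta):\ \min_{(v,\ell)\in\mathcal A_S}\ \ell+\delta^\top v .$$

**Proposition 3 (Efficiency).** *Assume (A1), (A2) and (D2).*

*(a) Let $v$ solve $ED(\delta)$, and let $\varepsilon$ be small. Among all admissible trajectories, a unit at $n\in M$ maximizes its long-run average profit by eventually following $\sqrt b\,v_nK^{k+1}\mathcal E((t-t_0)/K)$, for any phase $t_0$. This wave has mileage $\sqrt b\,v_n$ per unit time.*

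*(b) A pair $(v,\ell)\in\mathcal A_S$ satisfies $\ell+\Phi(v)=\kappa(S)$ if and only if there is $\delta\ge0$ such that $v$ solves $ED(\delta)$ and $(v,\ell)$ solves $FR(\delta)$. Such a pair exists.*

A unit's supply of mileage is determined by the slope $\gamma_n$ of its energy supply function, so it needs no additional bid. Units are also indifferent to the phase they are assigned. Mileage payments already exist for regulation resources [11], and here they arise for dispatch units. Proposition 3 concerns the limiting problem: the schedules of Theorem 2 follow these waves only approximately.

## VI. Case Study

We evaluate the leading-order formulas with rounded data from the test system in [1], taking $k=0$ and ignoring line limits. Its regulation resources cost about 0 and 130 dollars per MWh. Near 50 dollars per MWh, its marginal dispatch units have a total slope of about 240 MW per dollar/MWh. We take $\varepsilon\sigma\sqrt K=7$ MW and neglect drift within an interval.

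Under a common clock, the imbalance at time $t$ into an interval is a chosen offset plus a Gaussian of variance $\varepsilon^2\sigma^2t$. Even with the best offset for each $t$, the newsvendor formula (see [2]) gives an average loss of about 230 dollars per hour. Proposition 2 gives about 12.6 dollars per hour. The deadband is 0.55 MW wide, and units alternate between marginal costs of $50\pm0.19$.

The second figure is a limit for finely divided fleets. It requires many more than $(7/0.55)^2\approx160$ marginal units. The test system has six, so there the term $\varepsilon/\sqrt m$ of Theorem 1 is the relevant one.

## VII. Conclusion

For small fluctuations about a nondegenerate operating point with scarce regulation, we have determined the order of the optimal loss over all timing rules. For diffusion demand and large fleets we have also determined its constant. In that regime the first-order loss of the usual architecture is caused by its common clock, and an asymptotically optimal architecture trades mileage between its two timescales.

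The model omits lead times, wear costs, swing dynamics and large changes of the operating point. Lead times matter most, since staggering cannot correct a fluctuation before an instruction takes effect.

## Appendix

We choose the unit of time so that $K=1$. This leaves $L$ and $\kappa$ unchanged. Positive constants $c,C$ depend only on the model data, and not on $\varepsilon$, $m$ or the parameters of our constructions.

By the last part of (A2), the vectors $Pe_n$, $n\in M$, span the range of $P$. Hence there is a linear map $R:\mathbb R^N\to\mathbb R^M$ that is the identity on $\mathbb R^M$ and satisfies $PR=P$. For feasible $x$ we have $D_n(x)\ge x^2/(2\gamma_n)$, with equality for $n\in M$. By (A2), $D_n(x)\ge c|x|$ for $n\notin M$.

We use two standard facts about splines.

*Starting and terminating.* Given distinct times $s_0,\dots,s_k$, every polynomial of degree at most $k$ is a unique combination of the $(t-s_i)^k$. Moves at these times can therefore take a trajectory from zero to a given polynomial, or from that polynomial to zero. The moves are linear in the polynomial.

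*B-splines.* Let $B(t)=\nabla_1^{k+1}t_+^k/k!$. This function is nonnegative, vanishes outside $[0,k+1)$, and has integral one. Its integer translates sum to one. The $k$th derivative of $\sum_jy_jB(t/w-j)$ jumps at $jw$ by $w^{-k}$ times the $(k+1)$st backward difference of $(y_j)$. For any $s(t)=\int(t-u)^k_+\,ds^{(k)}(u)/k!$,

$$\nabla_w^{k+1}s(t)=w^k\int B\big((t-u)/w\big)\,ds^{(k)}(u). \tag{4}$$

### Three lemmas

**Lemma 1.** *Under (A1) and (A2), $c|Pz|\le g(z)=g(Pz)\le C|Pz|$ and $g(z)\le\hat G(z)\le g(z)+C|z|^2$.*

*Proof.* The first claim holds because $\Pi$ is compact and $\boldsymbol\pi$ is in its relative interior. The bound $g\le\hat G$ is the subgradient inequality.

Let $(r^*,u^*)$ be optimal in $G(z^*)$. Define $G_0$ by replacing each $c_n^p$ with its tangent at $r_n^*$. Then $G_0\le G$, and $(r^*,u^*)$ is optimal in $G_0(z^*)$ by the first-order conditions.

If the right-hand side of a linear program is perturbed and the program remains solvable, each old solution lies within a constant times the perturbation of some new solution [12]. So $G_0(z^*+z)$ has a solution with $|r-r^*|\le C|z|$. This gives $G(z^*+z)\le G_0(z^*+z)+C|z|^2$.

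Thus $G$ and $G_0$ have the same value and directional derivatives at $z^*$. Since $G_0$ is polyhedral, it equals its first-order expansion near $z^*$. This proves the upper bound for small $z$. The Lipschitz property of $G$ gives it for the remaining $z$. ∎

**Lemma 2 (Cost of mileage).** *Every admissible trajectory satisfies, for $T\ge1$,*

$$\beta_kV_T(x)^2\le(T+1)\Big(\int_0^Tx^2+C\Big),\qquad V_T(x)\le C\int_0^T|x|+C. \tag{5}$$

The proof uses Ingham's method [13] with a minorant of Beurling–Selberg type [14]. For related inequalities with equally spaced moves, see [15].

*Proof.* First let $s$ have the form (1) and compact support. By Plancherel's theorem,

$$\int s^2=\frac1{2\pi}\int\omega^{-2k-2}\Big|\sum_jJ_je^{-i\omega t_j}\Big|^2d\omega .$$

Let $p_k$ be the Taylor polynomial of degree $2k$ of $\sec^2(\omega/2)$ at zero. Its coefficients are nonnegative and it is even, so it is positive on $\mathbb R$. Define

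$$F(\omega)=\omega^{-2k-2}\big(1-\cos^2(\omega/2)\,p_k(\omega)\big).$$

The bracket vanishes to order $2k+2$ at zero, so $F$ is entire, of exponential type at most one. On $\mathbb R$ it is $O(\omega^{-2})$ and satisfies $F(\omega)\le\omega^{-2k-2}$, with equality at odd multiples of $\pi$.

By the Paley–Wiener theorem, the continuous function $\check F(t)=\frac1{2\pi}\int F(\omega)e^{i\omega t}d\omega$ vanishes for $|t|\ge1$. Poisson summation then gives $\check F(0)=\sum_jF((2j+1)\pi)=\beta_k$. Since moves are at least one apart,

$$\int s^2\ge\sum_{i,j}J_iJ_j\check F(t_i-t_j)=\beta_k\sum_jJ_j^2 .$$

Now let $x$ be admissible. It is bounded and its polynomial pieces have length at least one, so its derivatives of order at most $k$ are bounded. Keep its moves up to $T$ and terminate it with moves at $T+1,\dots,T+k+1$. This adds at most $C$ to $\int_0^Tx^2$. There are at most $T+1$ moves in $[0,T]$, so the Cauchy–Schwarz inequality gives the first bound.

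Equivalence of norms on polynomials gives $|J_j|\le C\int_{t_j-1}^{t_j+1}|x|$. Summing over $j$ gives the second bound. ∎

**Lemma 3 (Tracking on a fixed calendar).** *Assume (D1). There is a constant $C_0$ with the following property. Let $S\ge1$ be an integer, $\xi\in(0,1]$, $\theta>0$ and $\tau=S\theta\le1$. Put $A=\varepsilon\tau^{h-1}\theta^{-k}/\xi$, and suppose that*

$$\xi m\tau\ge C_0,\qquad\theta^{k+1}\ge\varepsilon,\qquad A\le\sqrt\varepsilon .$$

*Then at most $\xi m$ units at each marginal node can produce, causally and with predetermined move times, an aggregate deviation $Y$ with $|Y|\le C$. Their contribution to the dispatch term of (2) is at most $C\xi A^2+C\varepsilon^8$. For each large $t$, outside an event of probability at most $C\varepsilon^8$,*

$$Y(t)=\varepsilon\sum_{j\ge0}RZ_{\lfloor j/S\rfloor\tau}\,B(t/\theta-j). \tag{6}$$

*Proof.* We first define a bounded target and then divide it among the units.

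*The target.* Let $c_1$ be a small constant and put $\varrho=c_1\xi\tau\theta^k$. Let $z_i$ be the projection of $\varepsilon RZ_{i\tau}$ onto the ball of radius $c_1\xi$. Set $y_i=0$ for $i<0$. Obtain $y_i$ by moving $y_{i-1}$ toward $z_i$ by the distance $\min(\varrho,|z_i-y_{i-1}|)$. Define $Y(t)=\sum_jy_{\lfloor j/S\rfloor}B(t/\theta-j)$.

The error $e_i=|z_i-y_i|$ is at most $2c_1\xi$ and satisfies

$$e_i\le(e_{i-1}+|z_i-z_{i-1}|-\varrho)^+.$$

Hence $y_i=\varepsilon RZ_{i\tau}$ if this vector lies in the ball and the last $\lceil4/(\tau\theta^k)\rceil\le C/\varepsilon$ increments of $z$ are at most $\varrho/2$.

We have $\varepsilon\tau^h/\varrho=A/c_1$ and $\varepsilon/\xi\le A$. By Markov's inequality, each of these conditions therefore fails with probability at most $CA^{20}\le C\varepsilon^{10}$. There are at most $C/\varepsilon$ sample times in $[t-2k-4,t]$. Outside an event of probability $C\varepsilon^8$, all the corresponding $y_i$ are exact. We call this the good event. On it, (6) holds.

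*The units.* Fix a marginal node. The jump $J_j$ of $Y^{(k)}$ at $j\theta$ can be nonzero only if $j-iS\in\{0,\dots,k\}$ for some $i$. There are at most $C/\tau$ such times per unit interval. Always $|J_j|\le Cc_1\xi\tau$. The jumps in $[t-k-2,t]$, restricted to the good event, have $L^2$ norm at most $C\varepsilon\tau^h\theta^{-k}=C\xi\tau A$.

Assign each such time $j\theta\in(e,e+1]$, with $e$ an integer, to its own group of units. The group makes the aggregate move $J_j$ at $j\theta$ and terminates with moves at $e+2,\dots,e+k+2$. Its output is at most $C|J_j|$ in absolute value. It can be used again in $(e+k+3,e+k+4]$, so $C/\tau$ groups suffice. For $C_0$ large, we can give each group at least $c\xi\tau m$ units while using at most $\xi m/2$ in all.

A further group of $\lfloor\xi m/2\rfloor$ units cancels all the terminating moves. It moves only at integers, and its output is $Y$ minus the outputs of the other groups. The total is then exactly $Y$, and every unit waits at least one time unit between moves.

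A unit in a small group has deviation at most $C|J_j|/(\xi\tau)$. A unit in the last group has deviation at most $C(|Y|+\sum|J_j|)/\xi$, where the sum is over the $C/\tau$ recent jumps. Both bounds are always at most $Cc_1$, so a small $c_1$ ensures the capacity limits. Restricted to the good event, both have $L^2$ norm at most $CA$. This gives the cost bound. ∎

### Proof of Theorem 1

*Upper bounds.* The schedule $x\equiv0$ is synchronous and has loss at most $C\varepsilon$. This also settles the case $m<C_0$.

Otherwise let $w_0=\varepsilon^{1/(2k+2-h)}$, so that $\varepsilon w_0^h=w_0^{2k+2}$. Apply Lemma 3 with $S=\xi=1$ and $\theta=\max(w_0,C_0/m)$. Its hypotheses hold because $A\le w_0^{k+1}$ and $\varepsilon\le w_0^{k+1}\le\sqrt\varepsilon$.

On the good event, $Y(t)$ is a convex combination of values of $\varepsilon RZ$ at times within $(k+1)\theta$ of $t$. Hence $\mathbb E|P(Y-\varepsilon Z)|\le C\varepsilon\theta^h$ and $\mathbb E|Y-\varepsilon Z|^2\le C\varepsilon^2$ for large $t$. Lemma 1 gives

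$$L\le C(A^2+\varepsilon\theta^h+\varepsilon^2)\le C\big(w_0^{2k+2}+\varepsilon m^{-h}\big).$$

*Lower bounds.* Take any schedule, causal or not, and put $\Delta=\langle|P(X-\varepsilon Z)|\rangle$. By Lemma 1, $\Delta\le CL$.

The second bound in (5) and the Cauchy–Schwarz inequality show that the long-run expected mileage rate of each $X_n$ is at most $C\sqrt L$. Integrating (4) gives $\langle|\nabla_w^{k+1}X|\rangle\le Cw^{k+1}\sqrt L$. Now apply $P\nabla_w^{k+1}$ to $\varepsilon Z=X-(X-\varepsilon Z)$. By (D1), for small $w$,

$$c\varepsilon w^h\le C\Delta+Cw^{k+1}\sqrt L. \tag{7}$$

With $w=w_0$ this reads $cw_0^{2k+2}\le CL+Cw_0^{k+1}\sqrt L$. Hence $L\ge cw_0^{2k+2}$.

Next, (4) shows that $\nabla_w^{k+1}X(t)=0$ unless some unit moves in $(t-(k+1)w,t]$. On every path, such $t$ have density at most $Cmw$. We bound $\varepsilon|\nabla_w^{k+1}Z|$ on these times by the Cauchy–Schwarz inequality, and obtain

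$$c\varepsilon w^h\le C\Delta+C\varepsilon w^h\sqrt{mw}. \tag{8}$$

Taking $w$ to be a small constant times $1/m$ gives $\Delta\ge c\varepsilon m^{-h}$, and so $L\ge c\varepsilon m^{-h}$. For a synchronous schedule the density is at most $Cw$. Then (8) holds with $m$ replaced by one, and $L\ge c\varepsilon$. ∎

### Proof of Theorem 2

Note that $b=\varepsilon\sqrt\theta=\theta^{2k+2}$. The process $\varepsilon W_{\theta s}/b$ has the law of $W_s$. Under the rescaling $U(s)=\hat U(\theta s)/b$, the average of $g$ is divided by $b$, and mileage per unit time is divided by $b\theta^{-k-1}=\sqrt b$.

The proof has five steps. The first proves (a), and the others construct the schedules for (b).

*Step 1: Turning a schedule into a control.* Fix a constant $C_1$, on which $C$ may depend in this step. Take a causal schedule with $L\le C_1b$. Let $\Xi=Z-W$ and $\bar\Xi(t)=\sum_{j\ge0}\Xi_{j\theta}B(t/\theta-j)$. By (D2), $\mathbb E|\bar\Xi(t)-\Xi_t|\le C\theta$ for $t\ge(k+1)\theta$. The long-run expected mileage rate of $\bar\Xi$ is at most $C\theta^{-k}$.

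Let $\hat U=R(X-\varepsilon\bar\Xi)$ up to time $T$, and terminate it with moves at $T+1,\dots,T+k+1$. For fixed $\varepsilon$, its derivatives of order at most $k$ at $T$ have expected size $O(\sqrt T)$. Termination therefore adds $O(\sqrt T)$ to the expected mileage and to $\mathbb E\int g(\hat U-\varepsilon W)$. Rescaling gives a control $U\in\mathcal U_S$ with $S=(T+k+2)/\theta$.

Let $L_T^G$ and $L_{T,n}$ be the expected averages over $[0,T]$ of the regulation term and of node $n$'s dispatch term in (2). Write $o_T(1)$ for terms that vanish as $T\to\infty$. On $[0,T]$ we have $P(\hat U-\varepsilon W)=P(X-\varepsilon Z)+\varepsilon P(\Xi-\bar\Xi)$. Lemma 1 gives

$$\ell(U)\le L_T^G/b+C\sqrt\theta+o_T(1).$$

Let $\mu_n=\mathbb EV_T(X_n)/T$. For $n\in M$, the first bound in (5) and Jensen's inequality give

$$\beta_k\mu_n^2/(2\gamma_n)\le L_{T,n}+o_T(1).$$

For $n\notin M$, the second bound and $D_n(x)\ge c|x|$ give $\mu_n\le Cb+o_T(1)$. Since $\varepsilon\theta^{-k}/\sqrt b=\sqrt\theta$ and $\sqrt b\le\sqrt\theta$,

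$$v_n(U)\le\mu_n/\sqrt b+C\sqrt\theta+o_T(1),\qquad n\in M .$$

Substituting in (3) and letting $T\to\infty$ gives $\kappa\le L/b+C\sqrt\theta$.

By Theorem 1, schedules with $L\le C_1b$ exist when $C_1$ and $m$ are large. Hence $\kappa<\infty$. Taking $C_1\ge\kappa$ proves (a).

*Step 2: Discretizing a control.* Fix $\eta\in(0,1)$. Choose an arbitrarily large $S'$ and $U\in\mathcal U_{S'}$ with objective at most $\kappa+\eta$. Regard $U$ as an element of $\mathcal U_S$ with $S=\lceil S'\rceil+1$. This does not increase $v$, and increases $\ell$ by at most $CS^{-1/2}$.

Replace $U$ by $\sum_jU(jw)B(t/w-j)$, where $(k+1)w<1$. This process belongs to $\mathcal U_S$. Summing (4) over $t=jw$ shows that its mileage is no larger than that of $U$. As $w\to0$, it converges to $U$ at continuity points and is dominated by the integrable variable $\sup|U|$. So $\ell$ converges.

Fix a small $w$, and then truncate and round the finitely many coefficients $U(jw)$. Both $v$ and $\ell$ are continuous in these coefficients for the $L^1$ norm. We may therefore assume that

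$$\ell(U)+\Phi(v(U))\le\kappa+2\eta+CS^{-1/2}, \tag{9}$$

and that $U^{(k)}$ changes only at finitely many fixed times, by bounded integer multiples of some $j_0>0$. Write $v=v(U)$.

*Step 3: Defining the aggregate output.* Let $\tau=S\theta$ and $\xi=S^{-1/2}$. For small $\varepsilon$, Lemma 3 applies with $A=\sqrt b$. It produces a signal $Y$ at dispatch cost at most $CbS^{-1/2}+o(b)$.

Call $[i\tau,(i+1)\tau)$ the $i$th *cycle*. Let $U^{[i]}$ be the control $U$ driven by $\theta^{-1/2}(W_{i\tau+\theta s}-W_{i\tau})$ and a fresh uniform variable. These controls are independent copies of $U$. On cycle $i$, set

$$F(t)=b\,U^{[i]}\big((t-i\tau)/\theta\big).$$

The jumps of $F^{(k)}$ are multiples of $J=b\theta^{-k}j_0$. Count a jump $lJ$ as $|l|$ *steps*. Since $U^{(k)}$ returns to zero, a cycle has equally many upward and downward steps at node $n$. Their common number is bounded and has mean $Sv_n/(2j_0)$.

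Fix a large integer $I$, and group the cycles into *windows* of $I$ cycles, of length $\omega=I\tau$. In each window, allow node $n$ at most

$$Q_n=\lceil IS(v_n+\eta)/(2j_0)\rceil$$

steps of each sign. If the next cycle could exceed a remaining allowance, skip it by setting $F=0$ on that cycle. This rule is causal. The probability $p_I$ that a window contains a skipped cycle does not depend on $\varepsilon$. By the weak law of large numbers, $p_I\to0$ as $I\to\infty$.

The aggregate deviation will be $X=Y+F$. From now on, $o(\cdot)$ and $O(\cdot)$ refer to $\varepsilon\to0$ with $U$, $\eta$ and $I$ fixed.

*Step 4: Producing $F$ with the remaining units.* Fix $n\in M$ and write $Q=Q_n$. Let $\lambda$ be the least multiple of $I\omega$ that is at least $1+\omega$. Then $\lambda\to1$.

A *crew* consists of $2Q$ groups of units. In one *tour*, a crew serves the $I$ windows that start at $t_0+e\lambda$, for $0\le e<I$. Its groups have the nominal outputs

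$$\pm J\lambda^k\mathcal E\big((t-t_0)/\lambda\big),$$

with $Q$ groups of each sign. The nominal move of each group in each window is $\pm J$, and $Q$ groups have each sign. The tour proceeds as follows.

1. Each group starts from zero with moves at $t_0-(k+1)\lambda,\dots,t_0-\lambda$, chosen so that it has its nominal output on $[t_0-\lambda,t_0)$.
2. In each window, each group makes its nominal move once, possibly late. Whenever $F_n$ takes a step, an unused group of that sign moves. All unused groups move at the end of the window.
3. Each group terminates with moves at $t_0+I\lambda,\dots,t_0+(I+k)\lambda$.

The allowance guarantees that an unused group is available when needed. Consecutive moves of a group are at least $\lambda-\omega\ge1$ apart.

The starting moves cancel in pairs. The unused moves cancel as well, because equally many remain of each sign. Until termination, the crew's total output therefore equals $F_n$ in its own windows and zero elsewhere. In particular, the polynomials that the groups follow after the last window sum to zero. By linearity, the terminating moves also cancel.

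Delaying $I$ moves by at most $\omega$ each changes a group's output by $o(J)$ in $L^2$ over the tour, uniformly over outcomes. It changes the terminating moves by $O(\omega J)$. A group's output $y$ thus satisfies

$$\sup|y|=O(J),\qquad\int_{\rm tour}y^2\le J^2\big(\beta_kI+C+o(1)\big). \tag{10}$$

The constant $C$ accounts for starting and terminating the nominal wave, and does not depend on $I$.

Next we cover all windows by tours. Each period $[e\lambda,(e+1)\lambda)$ consists of $\lambda/(I\omega)$ blocks of $I$ windows. In every period $e\ge k+1$, start one tour in each block, at its window number $e\bmod I$. After finitely many periods, every window is served by exactly one tour. We set $F=0$ before then, which does not affect long-run averages.

For each block position, assign the successive tours cyclically to $I+2k+3$ crews. The values of $t_0$ for two tours of one crew then differ by more than $(I+2k+2)\lambda$. So the crew waits more than $\lambda$ between its last move in one tour and its first move in the next.

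The number of groups is

$$n_g=2Q(I+2k+3)\lambda/(I\omega)=O(1/\theta)=o(m).$$

Each group can therefore receive a share $\phi=(1-\xi-o(1))/n_g$ of the node's units. Its units have deviation $y/\phi=O(J/\theta)=O(\sqrt b)$, so the capacity limits hold for small $\varepsilon$. Its contribution to (2) is $y^2/(2\gamma_n\phi)$.

Tours start at rate $1/(I\omega)$ and involve $2Q$ groups each. By (10), the dispatch cost of producing $F_n$ is at most

$$\Big(\frac{2QJ}\omega\Big)^2\,\frac{(\beta_k+C/I)\big(1+(2k+3)/I\big)+o(1)}{2\gamma_n(1-\xi)}. \tag{11}$$

Here $2QJ/\omega=\sqrt b\cdot2Qj_0/(IS)$, and $2Qj_0/(IS)\to v_n+\eta$ as $I\to\infty$.

*Step 5: Adding up the costs.* On cycle $i$, the vector $X-\varepsilon Z$ has the same image under $P$ as

$$\big[Y(t)-\varepsilon RZ_{i\tau}\big]+\big[F(t)-\varepsilon(W_t-W_{i\tau})\big]-\varepsilon\int_{i\tau}^ta_s\,ds .$$

We may assume $S>k$. On the good event, (6) shows that the first term vanishes except during the first $k\theta$ time units of the cycle. There it is at most $C\varepsilon|Z_{i\tau}-Z_{(i-1)\tau}|$, which has mean at most $Cb\sqrt S$. Its average size is thus at most $CbS^{-1/2}+o(b)$.

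The average of $g$ at the second term is at most $b\,(\ell(U)+Cp_I\|U\|_\infty)$. The third term has mean size $O(\varepsilon\theta)=o(b)$. Finally, $\mathbb E|X-\varepsilon Z|^2=O(\varepsilon^2)=o(b)$.

Combine these bounds with Lemma 1, the cost of $Y$, and (11). Letting $\varepsilon\to0$ and then $I\to\infty$ gives

$$\limsup_{\varepsilon\to0}\frac{L^*}b\le\ell(U)+\frac{\Phi(v+\eta\mathbf 1)}{1-S^{-1/2}}+CS^{-1/2}.$$

By (9), $v$ is bounded independently of $S$ and $\eta$. Letting $S\to\infty$ and $\eta\to0$ gives $\limsup L^*/b\le\kappa$. Together with (a), this proves (b). The lower bound of Theorem 1 then shows that $\kappa>0$. ∎

### Proof of Proposition 1

The map $R$ exists because $M\neq\emptyset$. Lemmas 2 and 3 and inequalities (7) and (8) do not use the kink.

By convexity, $\hat G$ lies above its tangent planes at points near zero. So $\hat G(z)\ge\psi(|\mathbf 1^\top z|)$ for an increasing convex function $\psi$ that equals $y^2/(2\rho)$ near zero. Jensen's inequality gives $\Delta\le C\sqrt{\rho L}$ whenever $L$ is small, and otherwise there is nothing to prove.

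Take $w$ to be a small constant times $\rho^{1/(2k+2)}$ in (7), and a small constant times $1/m$ in (8). This gives the two terms of the lower bound on $L^*$. The synchronous form of (8) gives $L^{\rm sync}\ge c\varepsilon^2/\rho$.

For the upper bounds, $\hat G(z)\le(\mathbf 1^\top z)^2/(2\rho)+O(|z|^3)$ for all $z$. The schedule $x\equiv0$ therefore has loss at most $C\varepsilon^2/\rho$ for small $\varepsilon$, which also covers $m<C_0$.

Otherwise, apply Lemma 3 with $S=\xi=1$ and $\theta=\max(\rho^{1/(2k+2)},C_0/m)$. The loss is at most $C\varepsilon^2\theta^{2h}(\theta^{-2k-2}+1/\rho)+o(\varepsilon^2)$. Since $\theta^{-2k-2}\le1/\rho$, the claim follows. ∎

### Proof of Proposition 2

Let $\mu=\vartheta w^2/\sigma^2$. The continuous function $\psi''(y)=2(2\vartheta w-g(y))^+/\sigma^2$ has integral $2\mu$. We can therefore integrate it to a function $\psi$ with $|\psi'|\le\mu$.

Let $U\in\mathcal U_S$, $y=\mathbf 1^\top(U-W)$ and $\bar v=\sum_nv_n(U)$. Since $U(S)=0$, Itô's formula gives

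$$\mu\sigma\sqrt S\ge\mathbb E\psi(y_S)-\psi(0)\ge S\big(2\vartheta w-\ell(U)-\mu\bar v\big).$$

By the Cauchy–Schwarz inequality and the definition of $w$,

$$\Phi(v(U))\ge\frac{\bar v^2}{8\Gamma}\ge\mu\bar v-2\Gamma\mu^2=\mu\bar v-\frac{\vartheta w}2 .$$

Together these give $\kappa\ge3\vartheta w/2$.

Conversely, driftless Brownian motion reflected in an interval of width $w$ has a uniform limiting distribution. Each barrier pushes at the long-run expected rate $\sigma^2/(2w)$ [10]. Returning $U$ to zero at time $S$ adds $O(\sqrt S)$ to the expected mileage. For the stated control, therefore, $\ell\to\vartheta w$ and $v_n\to\gamma_n\sigma^2/(\Gamma w)$. Hence $\Phi\to\sigma^4/(8\Gamma w^2)=\vartheta w/2$. ∎

### Proof of Proposition 3

(a) Consider a unit with mileage rate $\mu=V_T(x)/T$, and multiply its profit by $m$. By (5), its average profit on $[0,T]$ exceeds its profit at $q_n^*$ by at most

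$$\sqrt b\,\delta_n\mu-\frac{\beta_k\mu^2}{2\gamma_n}+o_T(1).$$

The quadratic is maximized at $\mu=\sqrt b\,\gamma_n\delta_n/\beta_k=\sqrt b\,v_n$. The stated wave has this mileage rate and mean square $\beta_k\mu^2$, so it attains the maximum. It can be started with $k+1$ moves, and it respects the capacity limits for small $\varepsilon$.

(b) The maps $v_n(\cdot)$ and $\ell(\cdot)$ are convex, so $\mathcal A_S$ is a closed convex subset of the nonnegative orthant. The function $\ell+\Phi(v)$ is increasing and coercive on that orthant. Its minimum over $\mathcal A_S$ is therefore attained and equals $\kappa(S)$.

At a minimizer, put $\delta=\nabla\Phi(v)\ge0$. Then $v$ solves $ED(\delta)$, and the first-order optimality condition says that $(v,\ell)$ solves $FR(\delta)$. Conversely, if both sub-problems are solved for some $\delta$, adding their optimality inequalities shows that $(v,\ell)$ minimizes $\ell+\Phi(v)$ over $\mathcal A_S$. ∎
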